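\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Bounds for Interactive Coding over Networks of Intersecting Broadcast Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central party is attached to $n_2$ broadcast links, each of which it shares with $n_1$ further parties. Every received bit is flipped independently with a fixed probability $\epsilon\in(0,1/2)$. We determine the worst-case number of rounds needed to simulate an $R$-round noiseless protocol over this network, when the protocol and its simulation are fully utilized and local computation is unrestricted. With $n=n_1n_2+1$ and $\lambda=2+(\log n_2)/n_1$, this number is
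\[
\Theta\Bigl(\lambda+R\Bigl(\log\min\{n_1,\log n\}+\frac{\lambda}{\log\lambda}\Bigr)\Bigr)
\]
for all $n_1$, $n_2$ and $R$, with constants that depend only on $\epsilon$.

Mukherjee and Gelles (2021) gave upper bounds in four regimes of $n_1$ and $n_2$. For protocols of at least $\log\lambda$ rounds, our scheme lowers their overhead by a factor of $\Omega(n_1/\log^2n_1)$ in the third regime and $\Theta(n_1^2)$ in the fourth. Our lower bound shows that the new overheads, as well as theirs in the first two regimes, are optimal. In particular, a single broadcast link requires $\Theta(R\log\log n)$ rounds for every $R$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Random noise increases the cost of one-way communication by only a constant factor~\cite{Shannon48}, and Schulman proved that the same holds for a conversation between two parties~\cite{S96}. With more parties, the cost depends on the network. Rajagopalan and Schulman~\cite{RS94} simulated any protocol over point-to-point links with overhead $O(\log(d+1))$, where $d$ is the maximal degree. Constant overhead is possible on cliques~\cite{ABEGH19}. On a star, Braverman, Efremenko, Gelles and Haeupler~\cite{BEGH18} showed that the optimal overhead is $\Theta(\log n/\log\log n)$.

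A second line of work concerns parties that share one noisy broadcast link. Gallager~\cite{Gal} showed that $n$ such parties can exchange one bit each using $O(\log\log n)$ broadcasts per party. Goyal, Kindler and Saks~\cite{GKS} proved this optimal for a single exchange. Their bound does not by itself prevent a long protocol from amortizing the cost. Other broadcast models behave differently, for example those that allow collisions~\cite{EKS18}, and those in which the noiseless protocol has one speaker per round~\cite{EKPS21}.

Mukherjee and Gelles~\cite{MG21} joined the two lines by studying many broadcast links that meet at one party. They designed coding schemes for four regimes of the number and the size of the links. The lower bounds above concern only the two extreme networks of this family. In this work we find the optimal number of rounds for the entire family, up to factors that depend on the noise level.

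\subsection{Problem statement}\label{sec:prob}

We use the model of~\cite{MG21}. There are $n=n_1n_2+1$ parties, each with a private input: a \emph{center} $p_0$, and \emph{members} $p_{i,j}$ for $i\in[n_2]$, $j\in[n_1]$.

\subsubsection{Communication model}
Link $i$ connects $p_0$ with $p_{i,1},\ldots,p_{i,n_1}$. A bit sent on a link reaches the other parties of that link and nobody else.

\subsubsection{Fully utilized protocols}
A protocol runs for a fixed number of synchronous rounds. In each round, every member sends one bit on its link, and the center sends one bit on each link, possibly different bits on different links. Each bit is a function of the sender's input and of what the sender received in earlier rounds. The length of the inputs and the amount of local computation are unrestricted.

\subsubsection{Noise model}
Each bit is flipped with probability $\epsilon\in(0,1/2)$, independently for every sender, receiver and round. A \emph{simulation} $\Pi$ of a noiseless protocol $\pi$ is a fully utilized protocol for the noisy network. It \emph{succeeds} if every party outputs the bits it would have sent and received in $\pi$.

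Let $\OPT(n_1,n_2,R)$ be the least number of rounds in which every $R$-round protocol can be simulated with success probability at least $2/3$ on every input. We allow the simulation to use shared randomness.

\subsection{Our results}\label{sec:res}

Throughout the paper, let
\begin{equation}\label{eq:par}
s\triangleq\min\{n_1,\log n\},\qquad
\lambda\triangleq2+\frac{\log n_2}{n_1},\qquad
h\triangleq\log s+\frac{\lambda}{\log\lambda}.
\end{equation}

\begin{theorem}\label{th:main}
Fix $\epsilon\in(0,1/2)$. For all $n_1,n_2,R\geq1$,
\[
\OPT(n_1,n_2,R)=\Theta(\lambda+R\cdot h),
\]
where the constants depend only on $\epsilon$. The upper bound is attained by a deterministic simulation that fails with probability at most $n^{-2\lceil R/\log\lambda\rceil}$.
\end{theorem}

Once $R\geq\log\lambda$, the additive term is absorbed and the optimal overhead is $\Theta(h)$. The following table compares $h$ with the overhead in~\cite[Theorem~1]{MG21}, for growing $n_1$ and $n_2$ and up to constant factors.

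\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|c|c}
Regime & Upper bound of \cite{MG21} & Optimal overhead\\\hline
$\log n_2=O(\log n_1)$ & $\log\log n_1$ & $\log\log n_1$\\
$\log n_2=\Omega(\log n_1)$ and $\log n_2=O(n_1)$ & $\log\log n_2$ & $\log\log n_2$\\
$\log n_2=\Omega(n_1)$ and $\log\log n_2=O\bigl(\frac{n_1\log n_1}{\log\log n_1}\bigr)$ & $\dfrac{\log n_2\log\log n_1}{\log n_1}$ & $\log n_1+\dfrac{\lambda}{\log\lambda}$\\
$\log\log n_2=\Omega\bigl(\frac{n_1\log n_1}{\log\log n_1}\bigr)$ & $\dfrac{n_1\log n_2}{\log\log n_2}$ & $\dfrac{\log n_2}{n_1\log\log n_2}$
\end{tabular}
\end{center}

For example, at $n_2=2^{n_1}\!$ the optimal overhead is $\Theta(\log n_1)$, and it stays at this order until $\log n_2$ reaches $n_1\log n_1\log\log n_1$. At that point the bound of~\cite{MG21} exceeds $n_1$. Setting $n_1=1$ in Theorem~\ref{th:main} recovers the overhead of the star~\cite{BEGH18}. At the other extreme, the bound of~\cite{GKS} extends to protocols of any length.

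\begin{corollary}\label{cor:single}
Fix $\epsilon\in(0,1/2)$. On a single broadcast link with $n\geq4$ parties, the worst-case cost of simulating a fully utilized $R$-round protocol is $\Theta(R\log\log n)$ fully utilized rounds, for every $R\geq1$.
\end{corollary}
\begin{IEEEproof}
Take $n_2=1$ in Theorem~\ref{th:main}. Then $\lambda=2$ and $s=\log n$.
\end{IEEEproof}

\begin{remark}
The additive term $\lambda$ is necessary. Accordingly, the fourth bound of~\cite{MG21} should be read for protocols that fill at least one chunk of that scheme, that is, for $R=\Omega((\log\log n_2)/n_1)$. As in~\cite{MG21}, our simulation uses tree codes, and we do not claim that it is computationally efficient.
\end{remark}

\subsection{Techniques overview}\label{sec:tech}

Our scheme simulates $k$ rounds at a time by preparing answers to all possible futures, an idea of~\cite{BEGH18}. In~\cite{MG21} each member prepares its answers alone, and so has about $2^{n_1k}$ futures to cover. We let the members of a link first interact among themselves. Only the center's bits then remain unknown, which leaves $2^k$ futures. We protect this interaction by an interactive code of its own. When $n_2$ is large, its failure probability is exponentially small in the total number of bits sent on the link. The building blocks are Gallager's exchange~\cite{Gal}, in a form close to that of~\cite{MG21}, and rewinding with tree codes~\cite{S96,RS94}.

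For the lower bound we use a pointer chasing protocol. As in~\cite{BEGH18}, we follow a position on the correct transcript below which little is known about the inputs. We prove a general reduction of this kind: the whole network is slow for any length of time, provided that each single link has a sufficient chance of being slow for a short time.

We then show two ways in which a link can be slow. First, as in~\cite{BEGH18}, the noise may erase everything that the center hears from it. This gives the term $\lambda/\log\lambda$. Second, the parties of the link may be misled about the bit of one member, and so work on the wrong continuation of the protocol. We show that this lasts for $t$ rounds with probability at least $\exp(-2^{O(t)})$, as long as $t$ is a small multiple of $\log n_1$. The probability is close to one if $t$ is a small multiple of $\log\log n_1$. This gives the term $\log s$. Here we take two ideas from~\cite{GKS}: each party computes its messages for both values of its bit, and executions on neighboring inputs are compared through their likelihood ratio. The additional step is to show that little is learned about the \emph{correct continuation}, which allows the argument to be iterated.

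\subsection{Notation and conventions}\label{sec:not}

In the proofs we write $m\triangleq n_1$ and $N\triangleq n_2$. We let $[l]\triangleq\{1,\ldots,l\}$ and $y^+\triangleq\max\{y,0\}$. The $j$th unit vector is $e_j$, and $\circ$ denotes concatenation. The function $\log$ and the entropy $\mathrm{H}$ are in base two, while the divergence $\KL$ uses natural logarithms. Hidden constants, and the meaning of ``large enough'', depend only on $\epsilon$.

\subsection{Organization}\label{sec:org}

Section~\ref{sec:tools} collects standard tools. Sections~\ref{sec:rewind} and~\ref{sec:exch} construct the two components of the simulation, and Section~\ref{sec:upper} combines them. Section~\ref{sec:red} reduces the lower bound to a property of one link, which Section~\ref{sec:lower} establishes. The two longest proofs appear in the appendices.

\section{Some basic tools}\label{sec:tools}

\subsection{Codes}

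The first lemma is a case of the Gilbert--Varshamov bound (see~\cite{vanlint}).

\begin{lemma}\label{lem:gv}
There is an integer $C_0$ such that for every $l\geq1$ there is a code $\{0,1\}^l\to\{0,1\}^{C_0l}$ of relative distance greater than $2/5$.
\end{lemma}

A \emph{tree code} encodes a string symbol by symbol, so that each output symbol depends only on the input read so far. It has distance $1/2$ if the following holds. Whenever two strings of equal length first differ in the $l$th position from the end, their encodings differ in at least $l/2$ positions.

\begin{lemma}[Lemma~1 of~\cite{S96}]\label{lem:tree}
For every input alphabet of size $d$ and every depth, there is a tree code of distance $1/2$ with fewer than $32d^2$ output symbols.
\end{lemma}

\subsection{Entropy bounds}

The \emph{deficiency} of a random variable $W$ over a finite set $\mathcal W$ is $D(W)\triangleq\log|\mathcal W|-\mathrm{H}(W)\geq0$. We write $D(W\mid\cdot)$ for the deficiency of a conditional law. Thus, for a random variable $V$, the quantity $D(W\mid V)$ is a function of the value of $V$.

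\begin{lemma}\label{lem:ent}
The following hold.
\begin{enumerate}
\item[(a)] $D(W_1,\ldots,W_l)\geq\sum_jD(W_j)$, with equality for independent variables. Also, $D(V,W)\geq\ex D(W\mid V)$.
\item[(b)] Let $O$ be independent of $W$, let $M$ consist of $l$ bits, and let $V$ be a function of $(M,O)$. Then $\ex D(W\mid V)\leq D(W)+l$.
\item[(c)] If $W'$ is uniform on $\mathcal W$, then $\ex f(W)\leq D(W)+\log\ex2^{f(W')}$ for every real function $f$.
\item[(d)] For distributions $P,Q$ and an event $A$, we have $P(A)\ln\frac1{Q(A)}\leq\KL(P\|Q)+\ln2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) follows from subadditivity and the chain rule. For (b), note that $I(W;V)\leq I(W;M\mid O)\leq l$. Part (c) expresses that the divergence of the law of $W$ from the law proportional to $2^f$ is nonnegative. Part (d) follows from data processing applied to the indicator of $A$.
\end{IEEEproof}

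\section{A rewinding scheme for intersecting broadcast links}\label{sec:rewind}

We shall rewind both inside a link and across the network, so we describe the scheme abstractly. A \emph{layer} of width $B$ consists of one $B$-bit string for each member and, for each link, one $B$-bit string of the center. A member's \emph{part} of a layer consists of the strings of its link. The center's part is the entire layer.

\begin{definition}\label{def:task}
A \emph{layered task} assigns to the parties' inputs an infinite sequence of \emph{correct} layers. For each $q$, the following must hold whenever the first $q-1$ layers are correct.
\begin{enumerate}
\item Each member has a test for layer $q$. The test depends on its input, on its part of the earlier layers, and on the members' strings of its link in layer $q$. The members' strings of a link are all correct if and only if all the tests on that link pass.
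\item The center can compute its correct strings in layer $q$ from its input, the earlier layers, and the correct members' strings in layer $q$.
\end{enumerate}
\end{definition}

The scheme calls two procedures, each of fixed length. A \emph{proposal procedure} gives every member its correct string in layer $q$, provided that all members start with their parts of the correct first $q-1$ layers. It does not use the center's knowledge of these layers. An \emph{exchange procedure} takes, on each link, a string of $2B+7$ bits from every party and delivers it to all parties of that link.

\begin{theorem}\label{th:rewind}
Suppose that both procedures take at most $\tau$ rounds, and that a call to either one fails somewhere in the network with probability at most $p$. Then in $6\Lambda\tau$ rounds all parties can learn their parts of the first $\Lambda$ correct layers, except with probability $(5p^{1/24})^\Lambda$.
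\end{theorem}

\begin{IEEEproof}
The scheme has $2\Lambda$ steps. In each step every party produces, on each of its links, a symbol made of a flag and a $B$-bit string. Each sequence of symbols is encoded by the tree code of Lemma~\ref{lem:tree}, whose output symbols fit in $2B+7$ bits. Receivers decode to a nearest codeword.

The center's flag is \textsf{push} or \textsf{pop}, and is the same on all links. The symbols actually produced define a \emph{stack} of layers, which is initially empty. A \textsf{push} adds the layer formed by the strings of that step. A \textsf{pop} removes the top layer, if there is one. Each party estimates its part of the stack from its own symbols and those it decodes. A step runs as follows.
\begin{enumerate}
\item Each member decodes the previous steps, and raises its flag if its test fails on some layer of its estimated stack. The proposal procedure is run on the estimated stacks. Each member's symbol consists of its flag and its proposed string. The encoded symbols are exchanged.
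\item The center decodes the members' symbols, including the new ones. It chooses \textsf{pop} if a new flag is raised, or if one of its own strings in the estimated stack violates item~2 of Definition~\ref{def:task}. Otherwise it chooses \textsf{push} and computes its strings for the new layer. Its encoded symbols are exchanged.
\end{enumerate}
Unused strings are set to zero.

Call a step \emph{corrupted} if one of its two exchanges fails, or if its proposal procedure starts from correct layers and fails. Given the past, this has probability at most $3p$. So, except with probability $2^{2\Lambda}(3p)^{\Lambda/24}\leq(5p^{1/24})^\Lambda$, the number $c$ of corrupted steps is at most $\Lambda/24$. We show that the scheme then succeeds.

Call a step \emph{unsafe} if it ends an interval in which at least a quarter of the steps are corrupted. Choosing such intervals greedily from the right covers the unsafe steps by disjoint intervals. Hence there are at most $4c$ unsafe steps. If a decoded sequence first errs in the $l$th position from the end, then at least $l/4$ of the last $l$ received symbols were wrong. Therefore a sequence that ends at a safe step is decoded correctly, and in any case $l\leq4c$.

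Call a step \emph{clean} if neither it nor its predecessor is unsafe. At most $8c$ steps are not clean. In a clean step, all estimates of the stack are exact and the step is not corrupted.

Let $\Phi$ be the length of the longest correct prefix of the stack, minus the number of layers above that prefix. Any step decreases $\Phi$ by at most one. A clean step increases it by one. Indeed, if the stack is correct, then a correct layer is pushed. Otherwise, a member or the center detects the lowest incorrect layer, and the top layer is popped. After $2\Lambda-4c$ steps we thus have
\[
\Phi\geq2\Lambda-4c-2\cdot8c\geq\Lambda+4c.
\]
Every party's final decoding is exact on these steps, and the remaining $4c$ decoded flags remove at most $4c$ layers. So the first $\Lambda$ layers of every final estimate are correct.
\end{IEEEproof}

\section{A broadcast algorithm}\label{sec:exch}

The next lemma adapts the bit exchange of~\cite{Gal,MG21} to strings. Its useful feature is that the exponent of the failure probability is the product of the committee size $g$ and the running time.

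\begin{lemma}\label{lem:exch}
Let $g,t$ be integers with $\log(m+1)\leq g\leq m+1$ and $t\geq\log(2g)$. The $m+1$ parties of a link can exchange strings of at most $t$ bits in $O(t)$ rounds, with failure probability at most $2^{-gt}$.
\end{lemma}

\begin{IEEEproof}
Pad the strings to $t$ bits. By repeating each transmission a constant number of times, we may assume that $2\epsilon^{1/10}\leq2^{-100}$. Among any $l$ received bits, at least $l/10$ are then flipped with probability at most $2^l\epsilon^{l/10}\leq2^{-100l}$. Partition the parties into committees of sizes between $g$ and $2g$.

First, each party broadcasts its string, encoded by Lemma~\ref{lem:gv}, and decodes the strings of its own committee. A party errs on some string with probability at most $2g\cdot2^{-100t}\leq2^{-99t}$. These events are independent across parties. Hence, in a committee of size $g'$, a tenth or more of the parties err with probability at most $2^{g'}2^{-9.9g't}\leq2^{-8gt}$.

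Next, each party encodes its estimate of its committee's $g't$ bits by Lemma~\ref{lem:gv}, and cuts the codeword into $g'$ pieces of length $C_0t$. The $j$th party of the committee broadcasts the $j$th piece. A receiver decodes the committee's strings correctly if fewer than a tenth of the committee erred and fewer than a tenth of the bits were flipped. A union bound over committees and receivers gives failure probability at most $(m+1)^2\cdot2\cdot2^{-8gt}\leq2^{-gt}$.
\end{IEEEproof}

\section{Simulating multiple rounds at a time: the upper bound}\label{sec:upper}

We now prove the upper bound of Theorem~\ref{th:main}. Extend $\pi$ beyond round $R$ by having everybody send zeros. Set $C=6000$ and
\[
g=\min\{m+1,\lceil\log n\rceil\},\qquad
k=\min\bigl\{R,\max\{1,\lfloor\tfrac12\log\lambda\rfloor\}\bigr\},\qquad
t=\Bigl\lceil C\Bigl(\log(2g)+\frac\lambda k\Bigr)\Bigr\rceil.
\]
Both tasks below have width $B=2^k$. Shorter strings are padded with zeros, and the tests check the padding. Since $k2^k\leq\lambda$, we have $2B+7\leq t$, so Lemma~\ref{lem:exch} provides an exchange procedure. Moreover,
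\begin{equation}\label{eq:gkt}
gkt\geq C\log n.
\end{equation}
This is immediate if $g=\lceil\log n\rceil$. Otherwise $gkt\geq Cm\lambda=C(2m+\log N)\geq C\log n$.

\subsection{The outer task}

Each layer describes a chunk of $k$ rounds of $\pi$. A member's string has one entry for every binary string $a$ of length less than $k$. This entry is the bit that the member sends in round $|a|+1$ of the chunk, if the center has sent $a$ on its link since the chunk began and all members of the link follow $\pi$. The center's string on a link consists of the $k$ bits that it really sends there. A party's part of the layers thus determines its transcript in $\pi$.

This is a layered task. A member tests each of its entries against $\pi$, taking the other members' earlier bits in the chunk from their entries at the proper prefixes of $a$. By induction on $|a|$, all tests on a link pass exactly when all entries are correct. Given all the members' strings, the center can run the $k$ rounds by itself.

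\subsection{The inner task}

We obtain the proposal procedure of the outer task by applying Theorem~\ref{th:rewind} to each link separately, in parallel. In this inner task, a member's input includes the transcript of its link before the chunk. For $q\leq k$, its string in layer $q$ lists its entries with $|a|=q-1$. All other strings, including those of the center, are zero.

A member can compute its string locally from the earlier inner layers. This provides both its test and a proposal procedure that needs no communication. The center needs no input, since it only responds to flags. With $\Lambda=k$ and $p=2^{-gt}$, Theorem~\ref{th:rewind} solves the inner task in $O(kt)$ rounds. By~\eqref{eq:gkt}, it fails on a given link with probability at most
\[
\bigl(5\cdot2^{-gt/24}\bigr)^k\leq2^{-gkt/48}\leq n^{-125}.
\]

\subsection{Round complexity and failure probability}

For the exchange procedure of the outer task, apply Lemma~\ref{lem:exch} on every link with $kt$ in place of $t$. By~\eqref{eq:gkt} and a union bound over the links, both outer procedures take $O(kt)$ rounds and fail with probability at most $n^{-120}$. Theorem~\ref{th:rewind} with $\Lambda=\lceil R/k\rceil$ now simulates $\pi$, except with probability
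\[
(5n^{-5})^{\lceil R/k\rceil}\leq n^{-2\lceil R/\log\lambda\rceil},
\]
where we used $n\geq2$ and $k\leq\log\lambda$. Since $k\leq R$, the number of rounds is $O(Rt)=O(R\log(2g)+R\lambda/k)$. Finally, $g\leq s+1$, and either $k=R$ or $k\geq\frac14\log\lambda$. The number of rounds is therefore $O(\lambda+Rh)$, as required.

\section{From a single link to the whole network}\label{sec:red}

\subsection{The hard protocol}

In the protocol $\pi^*$, the center sends the same bit on all links. A \emph{vertex} $v$ is a possible transcript of $|v|\leq R$ rounds. It lists, for each round, the center's bit and the $Nm$ bits of the members. Its \emph{projection} on link $i$ keeps only the center's bits and the bits of that link.

The center's input $X_0$ is a table with one bit for each vertex of length less than $R$. The input $X_{i,j}$ of $p_{i,j}$ is a table with one bit for each projection on link $i$ of such a vertex. In every round, each party sends its entry at the current transcript. All entries are chosen uniformly and independently. We call the resulting transcript the \emph{true path}.

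Write $X_i\triangleq(X_{i,j})_{j\in[m]}$. For a table $X$, let $X(v)$ be its entry at $v$, and let $X[v]$ be the subtable of entries at $v$ and its extensions. For members' tables, $v$ stands for its projection.

We say that $\Pi$ \emph{solves} $\pi^*$ if the center outputs the true path with probability at least $1/3$ on these random inputs. By fixing the coins of $\Pi$, we may assume that it is deterministic.

\subsection{The observer}

Cut $\Pi$ into \emph{blocks} of $T$ rounds, padding the last one. An observer, who exists only in the analysis, keeps a \emph{history} $H$ and a prefix $v$ of the true path. Both are initially empty. After each block, the observer adds a \emph{report} to $H$. We use two modes:
\begin{itemize}
\item In the \emph{closed} mode, the report lists the bits that the center sent and received in the block.
\item In the \emph{open} mode, it lists the bits that all parties sent and received in the block.
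\end{itemize}
The observer then reads further rounds of the true path one at a time and adds them to $H$ and $v$. The decision to stop reading depends only on $H$.

Let $S_i$ consist of $X_i$ and all the noise on link $i$. Given the earlier items of $H$, each new item is a function of just one of $X_0,S_1,\ldots,S_N$. Consequently, \emph{these $N+1$ variables are independent given $H$}. The noise of later blocks remains fresh. In the open mode, the same argument shows that all the individual tables are independent given $H$. In that mode, a party's future behavior is determined by $H$, its table, and the bits that it will receive.

We put $D_i\triangleq D(X_i[v]\mid H)$ for $0\leq i\leq N$. Link $i$ is \emph{good} if $D_i\leq m/12$. For $a\in\{0,1\}^K$ with $|v|+K\leq R$, let $U_i(a)$ be the $mK$ bits that the members of link $i$ would send in the $K$ rounds of $\pi^*$ after $v$, if the center sent $a$.

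\begin{definition}\label{def:hard}
The pair $(T,K)$ is \emph{$\beta$-hard} in a given mode if the following holds for every deterministic $\Pi$. Condition on any history at the start of a block with $|v|+K\leq R$. Fix a good link $i$ and a string $a\in\{0,1\}^K$. For this block, replace the center on link $i$ by any deterministic strategy that sees only what it receives on that link. Then no function of the report on link $i$ equals $U_i(a)$ with probability greater than $\beta$.
\end{definition}

\begin{theorem}\label{th:red}
Let $T\geq3$ and $1\leq K\leq R$. Suppose that $(T,K)$ is $\beta$-hard in one of the two modes, and that
\begin{equation}\label{eq:cond}
\beta^{\lceil N/2\rceil}\leq\frac1{2^{K+1}NT^2}.
\end{equation}
Then the number of rounds of any $\Pi$ that solves $\pi^*$ is greater than $T$, and is also $\Omega\bigl(RT/(K+\log T)\bigr)$.
\end{theorem}

Theorem~\ref{th:red} is proved in Appendix~\ref{app:red}.

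\section{Slow links: the lower bound}\label{sec:lower}

\subsection{The terms $\lambda$ and $\lambda/\log\lambda$}\label{sec:erase}

Assume that $\lambda$ is large enough, so that $N$ is large as well. Use the closed mode with
\[
K=1,\qquad T=\Bigl\lfloor\frac{\log N}{2m\log(1/(2\epsilon))}\Bigr\rfloor=\Theta(\lambda).
\]

On a good link, no value of $U_i(a)=X_i(v)$ has probability greater than $3/4$. Otherwise its deficiency would be at least $1-\mathrm{H}_2(1/4)>1/6$ if $m=1$, and at least $3m/4-\mathrm{H}_2(1/4)>m/6$ if $m\geq2$. Here $\mathrm{H}_2$ is the binary entropy function.

We may view the noise as replacing each received bit by a uniform bit with probability $2\epsilon$. With probability $(2\epsilon)^{mT}\geq N^{-1/2}$, this happens to every bit that the center receives on link $i$ in the block. This event is independent of $X_i$, and given it, so is the report on link $i$. Thus $(T,1)$ is $\beta$-hard for $\beta=1-\frac14N^{-1/2}$.

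Now $\beta^{\lceil N/2\rceil}\leq e^{-\sqrt N/8}$ and $T=O(\log N)$, so~\eqref{eq:cond} holds. Theorem~\ref{th:red} gives
\begin{equation}\label{eq:lb1}
\OPT(m,N,R)=\Omega\bigl(\lambda+R\lambda/\log\lambda\bigr).
\end{equation}

\subsection{The term $\log s$}\label{sec:stall}

We now use the open mode. Consider one link, and in this subsection and Appendix~\ref{app:stall} write $X_1,\ldots,X_m$ for the tables of its members. Call member $j$ \emph{balanced} at $v$ if $\Pr[X_j(v)=1]\in[\frac14,\frac34]$. A member that is not balanced has $D(X_j[v])>1/6$. Therefore,
\begin{equation}\label{eq:bal}
\sum_{j=1}^mD(X_j[v])\leq\frac m{12}
\quad\Longrightarrow\quad
\text{at least $m/2$ members are balanced at $v$}.
\end{equation}
The next lemma bounds from below the probability that, after $t$ noisy rounds, the link is still good just one round further along $\pi^*$. Let $\rho\triangleq(1-\epsilon)/\epsilon$.

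\begin{lemma}\label{lem:stall}
Let $t\geq1$ and $\kappa\triangleq2t\rho^{3t}\leq\sqrt m/60$. Suppose that the parties of a link follow deterministic programs, that the center has no input, and that the members' tables are independent. Fix $v$ with $|v|<R$ and $\sum_jD(X_j[v])\leq m/12$, and fix a bit $a$. Put $\xi=(X_j(v))_{j\in[m]}$ and $v'=v\circ(a,\xi)$.

Run the link for $t$ rounds, and let $V$ consist of $\xi$ and all the bits sent and received. Then
\[
\Pr\Bigl[\sum_{j=1}^mD(X_j[v']\mid V)\leq\frac m{12}\Bigr]\geq\max\Bigl\{e^{-7\kappa},\,1-\frac{3\kappa}{\ln m}\Bigr\}.
\]
\end{lemma}

Lemma~\ref{lem:stall} is proved in Appendix~\ref{app:stall}. To use it, assume that $s$ is large enough and, for now, that $R\geq2$. Set
\[
t=\Bigl\lfloor\frac{\log s}{24\log\rho}\Bigr\rfloor,\qquad
K=\min\{R,\lceil\log t\rceil+1\},\qquad T=(K-1)t.
\]
Then $\kappa\leq s^{1/4}\leq\sqrt m/60$, and both $2^K$ and $T$ are at most polylogarithmic in $s$.

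In the experiment of Definition~\ref{def:hard}, split the block into $K-1$ periods of $t$ rounds. After each period, reveal the corresponding $V$ to the guesser and advance to $v'$, using the next bit of $a$. This can only help the guesser, and it keeps the tables independent. So Lemma~\ref{lem:stall} applies to each period, as long as its event occurred in the previous ones. If the event occurs in all $K-1$ periods, then by~\eqref{eq:bal} the last $m$ bits of $U_i(a)$ are guessed with probability at most $(3/4)^{m/2}\leq1/2$. Hence $(T,K)$ is $\beta$-hard for
\[
\beta=\min\Bigl\{\frac{3\kappa K}{\ln m}+\Bigl(\frac34\Bigr)^{m/2},\ 1-\frac12e^{-7\kappa K}\Bigr\}.
\]
We verify~\eqref{eq:cond} in two cases.

\emph{Case I: $N\leq m$.} Here $s\leq\log n\leq3\log m$, so the first expression gives $\beta\leq s^{-1/2}\leq1/2$. Thus
\[
\beta^{\lceil N/2\rceil}\leq s^{-1/2}\,2^{1-\lceil N/2\rceil}\leq\frac{2}{N\sqrt s},
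\]
which implies~\eqref{eq:cond}.

\emph{Case II: $N>m$.} Here $s\leq\log n\leq2\log N$, so $7\kappa K\leq\frac12\ln N$. The second expression gives $\beta^{\lceil N/2\rceil}\leq e^{-\sqrt N/4}$, which again implies~\eqref{eq:cond}.

We now apply Theorem~\ref{th:red}. If $K=R$, then solving $\pi^*$ takes more than $T\geq Rt/2$ rounds. Otherwise $\log T=O(K)$, and it takes $\Omega(RT/K)=\Omega(Rt)$ rounds. In either case,
\begin{equation}\label{eq:lb2}
\OPT(m,N,R)=\Omega(R\log s).
\end{equation}
This bound also holds for $R=1$. Indeed, take a simulation of the one-round protocol in which each party sends its input bit. Two runs of it solve the two-round protocol $\pi^*$, because $(2/3)^2>1/3$.

\subsection{Completing the proof of Theorem~\ref{th:main}}

Given $X_0$, the $NmR$ members' bits on the true path are uniform. In $R'$ rounds the center receives $NmR'$ bits, so it succeeds with probability at most $2^{Nm(R'-R)}$. Hence $\OPT(m,N,R)\geq R$. This proves~\eqref{eq:lb1} when $\lambda$ is bounded, and~\eqref{eq:lb2} when $s$ is bounded. Both bounds therefore hold for all parameters, and together they give $\OPT(m,N,R)=\Omega(\lambda+Rh)$. Section~\ref{sec:upper} gives the matching upper bound.

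\begin{thebibliography}{99}

\bibitem{Shannon48}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.

\bibitem{S96}
L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{RS94}
S.~Rajagopalan and L.~J. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. STOC}, 1994.

\bibitem{ABEGH19}
N.~Alon, M.~Braverman, K.~Efremenko, R.~Gelles, and B.~Haeupler, ``Reliable communication over highly connected noisy networks,'' \emph{Distrib. Comput.}, vol.~32, 2019.

\bibitem{BEGH18}
M.~Braverman, K.~Efremenko, R.~Gelles, and B.~Haeupler, ``Constant-rate coding for multiparty interactive communication is impossible,'' \emph{J. ACM}, vol.~65, no.~1, 2018.

\bibitem{Gal}
R.~G. Gallager, ``Finding parity in a simple broadcast network,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, 1988.

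\bibitem{GKS}
N.~Goyal, G.~Kindler, and M.~Saks, ``Lower bounds for the noisy broadcast problem,'' \emph{SIAM J. Comput.}, vol.~37, no.~6, 2008.

\bibitem{EKS18}
K.~Efremenko, G.~Kol, and R.~R. Saxena, ``Interactive coding over the noisy broadcast channel,'' in \emph{Proc. STOC}, 2018.

\bibitem{EKPS21}
K.~Efremenko, G.~Kol, D.~Paramonov, and R.~R. Saxena, ``Tight bounds for general computation in noisy broadcast networks,'' in \emph{Proc. FOCS}, 2021.

\bibitem{MG21}
M.~Mukherjee and R.~Gelles, ``Multiparty interactive coding over networks of intersecting broadcast links,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021. Statements are cited from arXiv:2105.01506.

\bibitem{vanlint}
J.~H. van Lint, \emph{Introduction to Coding Theory}, 3rd~ed. Springer, 1999.

\bibitem{NRS}
N.~Nisan, S.~Rudich, and M.~Saks, ``Products and help bits in decision trees,'' in \emph{Proc. FOCS}, 1994.

\bibitem{IMR}
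R.~Impagliazzo, C.~Moore, and A.~Russell, ``An entropic proof of Chang's inequality,'' \emph{SIAM J. Discrete Math.}, vol.~28, no.~1, 2014.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:red}}\label{app:red}

Let $w$ extend the current vertex $v$. For $0\leq i\leq N$, say that $X_i$ \emph{agrees} with $w$ if, in each round of $w$ after $v$, the bits that $w$ attributes to the owners of $X_i$ are the entries of $X_i$ at the preceding vertex. Let $q_i(w)$ be the probability of this event given the current history, and let $q_*(w)\triangleq\prod_{i=1}^Nq_i(w)$. By independence, the true path passes through $w$ with probability $q_0(w)q_*(w)$.

After each report, the observer reads the true path in two phases. In each phase, $v$ and the functions $q_i$ refer to the beginning of that phase.
\begin{itemize}
\item \emph{Phase 1} stops at the first $w$ with $q_*(w)\leq\theta_1\triangleq1/(2NT)$ or $|w|=R$.
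\item \emph{Phase 2} stops at the first $w$ with $q_0(w)\leq\theta_2\triangleq1/(2T^2)$ or $|w|=R$.
\end{itemize}
Let $L_1$ and $L_2$ be the numbers of rounds read in the two phases. We use three lemmas, whose proofs follow the main argument. The first says that reading the path discards most of what is known about the inputs.

\begin{lemma}\label{lem:dilute}
Condition on the history at the start of a phase. Neither phase increases any $D_i$ in expectation. After Phase~1, the expectation of $D_0$ is at most $\theta_1$ times its starting value. After Phase~2, the expectation of each $D_i$, $i\geq1$, is at most $\theta_2$ times its starting value.
\end{lemma}

The second lemma bounds the lengths of the phases. Let $\delta\triangleq\frac1{Nm}\sum_{i=1}^ND_i$.

\begin{lemma}\label{lem:length}
Given the history at the start of a block, $\ex(L_1-2T-1)^+\leq2\delta+4$. Given the history at the start of Phase~2, $\ex L_2\leq2\log T+2D_0+7$. In each bound, the deficiency is evaluated at the history on which we condition.
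\end{lemma}

The third lemma says that the center cannot coordinate the links so that they are all fast together.

\begin{lemma}\label{lem:product}
Condition on a history at the start of a block with $\delta\leq1/24$ and $|v|+K\leq R$. For $a\in\{0,1\}^K$, let $\gamma(a)$ be the largest probability of a value of $U(a)\triangleq(U_i(a))_{i\in[N]}$, given the report of this block. Then $\ex\gamma(a)\leq\beta^{\lceil N/2\rceil}$.
\end{lemma}

Suppose first that $\Pi$ has at most $T$ rounds. Initially $\delta=0$. The center's output depends only on the report and on $X_0$, and $X_0$ is independent of $U(a)$ given the report. A correct output contains $U(a)$ for the string $a$ that the output itself specifies. So the center succeeds with probability at most $\sum_a\ex\gamma(a)\leq2^K\beta^{\lceil N/2\rceil}<1/3$. This proves the first assertion.

For the second assertion, we show by induction that at the start of every block
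\begin{equation}\label{eq:inv}
\ex D_0\leq1,\qquad\ex\delta\leq1/T.
\end{equation}
The report is determined by $S_1,\ldots,S_N$ and the $NT$ bits that the center sends. By Lemma~\ref{lem:ent}(b), it adds at most $NT$ to $\ex D_0$. The report is also determined by the $mT$ bits that the members of link $i$ send, together with $X_0$, the $S_{i'}$ for $i'\neq i$, and the noise of this block on link $i$. So it adds at most $mT$ to $\ex D_i$. By Lemma~\ref{lem:dilute}, after the two phases we have $\ex D_0\leq\theta_1(1+NT)\leq1$ and $\ex\delta\leq\theta_2(1/T+T)\leq1/T$. This proves~\eqref{eq:inv}.

Next we bound the observer's progress in one block. If $L_1>K$, then $|v|+K<R$, and for some $a$ the true value of $U(a)$ has probability greater than $\theta_1$ given the report. For each $a$ there are at most $1/\theta_1$ such values, and each has probability at most $\gamma(a)$. Lemma~\ref{lem:product}, \eqref{eq:cond} and~\eqref{eq:inv} therefore give
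\[
\Pr[L_1>K]\leq\Pr\Bigl[\delta>\frac1{24}\Bigr]+\frac{2^K\beta^{\lceil N/2\rceil}}{\theta_1}\leq\frac{25}T.
\]
By Lemma~\ref{lem:length},
\[
\ex L_1\leq K+(2T+1)\Pr[L_1>K]+\ex(L_1-2T-1)^+\leq K+81.
\]
The bound $\ex D_0\leq1$ already holds after Phase~1, so $\ex L_2\leq2\log T+9$. If $\Pi$ has $E$ blocks, Markov's inequality shows that the observer reaches length $R$ with probability at most $91E(K+\log T)/R$.

Finally, condition on $X_0$ and on the history just after the last report. The center's output is now fixed. At most one vertex $w$ at which Phase~1 can stop is a prefix of this output, and the output is correct only if the true path passes through $w$. If $|w|<R$, this has probability at most $q_*(w)\leq\theta_1\leq1/6$. Therefore
\[
\frac13\leq\frac16+\frac{91E(K+\log T)}R.
\]
Since $\Pi$ has more than $T$ rounds, it has at least $ET/2$ rounds, and the theorem follows.

\subsection{Proof of Lemma~\ref{lem:dilute}}

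Let $D_i(w)$ be the deficiency of $X_i[w]$, given the history and the event that $X_i$ agrees with $w$. By independence, this is the new value of $D_i$ if the phase stops at $w$. It is zero if $|w|=R$, and we set it to zero if $q_i(w)=0$.

Let $\mathcal F$ be a prefix-free family of extensions of $v$. For $i\geq1$, we require instead that their projections on link $i$ be distinct and prefix-free. We claim that
\begin{equation}\label{eq:treeineq}
\sum_{w\in\mathcal F}q_i(w)D_i(w)\leq D_i.
\end{equation}
This is trivial if $\mathcal F=\{v\}$. Otherwise, condition on the entry $X_i(v)$. The children of $v$ in the index set of $X_i$ that agree with this entry have disjoint subtables. Lemma~\ref{lem:ent}(a) then gives~\eqref{eq:treeineq} for the family of all children. The general case follows by induction on the depth of $\mathcal F$, applied below each child.

Let $\mathcal S$ be the prefix-free set of vertices at which the phase stops. The expected new value of $D_0$ is
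\[
\sum_{w\in\mathcal S}q_*(w)q_0(w)D_0(w).
\]
By~\eqref{eq:treeineq}, this is at most $D_0$ in either phase, and at most $\theta_1D_0$ in Phase~1.

For $i\geq1$, fix the tables of all other links, and let $\mathcal S'\subseteq\mathcal S$ consist of the vertices that agree with them. A vertex that agrees with these tables is determined by its projection on link $i$, since that projection includes the center's bits. Hence the projections of $\mathcal S'$ are distinct and prefix-free. The conditional expectation of the new $D_i$ is
\[
\sum_{w\in\mathcal S'}q_0(w)q_i(w)D_i(w).
\]
By~\eqref{eq:treeineq}, this is at most $D_i$ in either phase, and at most $\theta_2D_i$ in Phase~2.

\subsection{Proof of Lemma~\ref{lem:length}}

Divide the parties into two \emph{sides}: the center, which sends $b=1$ bit in each round of $\pi^*$, and the members, who together send $b=Nm$ bits.

\begin{claim}\label{cl:list}
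Let $W$ consist of one side's subtables at $v$. Let $O$ be independent of $W$ and include the other side's tables. Suppose that $O$ determines, for each $r\geq0$, a list of at most $2^{br_0}$ vertices of length $|v|+r$, where $r_0\geq0$ is an integer. Let $L$ be a random variable such that $L>r$ implies that the true path meets the $r$th list. Then $\ex(L-r_0-1)^+\leq(2D(W)+4)/b$.
\end{claim}
\begin{IEEEproof}
Fix $O$, and let $L'$ be the least $r$ for which the true path misses the $r$th list. Then $L\leq L'$, and $L'$ is a function of $W$. If $W$ were uniform, the path would meet a given vertex of length $|v|+r$ with probability at most $2^{-br}$. We would then have $\Pr[L'>r_0+l]\leq2^{-bl}$. Put $f=\frac b2(L'-r_0-1)^+$. For uniform $W$,
\[
\ex2^f\leq1+\sum_{l\geq1}2^{bl/2}2^{-bl}<4.
\]
The claim follows from Lemma~\ref{lem:ent}(c).
\end{IEEEproof}

For Phase~1, condition on the history at the start of the block. Let $W$ be the members' subtables, so that $D(W)=Nm\delta$. Let $O$ consist of $X_0$ and the noise of this block. Given $O$, the report is determined by the members' broadcasts, so it has at most $2^{NmT}$ possible values.

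For each possible report, list the vertices of length $|v|+r$ that agree with $X_0$ and have $q_*>\theta_1$. There are at most $1/\theta_1$ of them, since the members' tables cannot agree with two such vertices. The union of these lists has size at most $2^{NmT}\cdot2NT\leq2^{2NmT}$. Claim~\ref{cl:list} with $r_0=2T$ gives the first bound.

For Phase~2, take $W=X_0[v]$ and $O=(X_1,\ldots,X_N)$. List the vertices of length $|v|+r$ that agree with $O$ and have $q_0>\theta_2$. There are at most $2T^2$ of them. Claim~\ref{cl:list} with $r_0=\lceil\log(2T^2)\rceil\leq2\log T+2$ gives the second bound.

\subsection{Proof of Lemma~\ref{lem:product}}

We use a product of optimal values, as in direct product theorems for decision trees~\cite{NRS}. Let $\sigma_i$ list the bits that the center has sent and received on link $i$ so far in the block. Associate with $\sigma_i$ the law of $S_i$ conditioned on the link returning these received bits when it is fed these sent bits. Under this law, let $G_i(\sigma_i)$ be the best probability of guessing $U_i(a)$ from the report on link $i$. The maximum is over all guessing functions and all strategies of the center on that link for the rest of the block.

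Since $\delta\leq1/24$, at least $\lceil N/2\rceil$ links are good. By Definition~\ref{def:hard}, the initial value of $\prod_iG_i(\sigma_i)$ is at most $\beta^{\lceil N/2\rceil}$.

Now run $\Pi$. Given $X_0$ and $\sigma_1,\ldots,\sigma_N$, the variables $S_i$ are independent and have the associated laws, and the center's next bits are fixed. The next values of the $G_i$ are thus independent. Each has expectation at most its current value, because the center's bit is one of the options in the maximum. So $\ex\prod_iG_i(\sigma_i)$ does not increase from round to round.

Given the report, the $U_i(a)$ are independent. Hence $\gamma(a)=\prod_i\gamma_i$, where $\gamma_i$ is the largest probability of a value of $U_i(a)$ given the report on link $i$. At the end of the block, $G_i(\sigma_i)=\ex[\gamma_i\mid\sigma_i]$. Using conditional independence once more, $\ex\gamma(a)=\ex\prod_iG_i(\sigma_i)\leq\beta^{\lceil N/2\rceil}$.

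\section{Proof of Lemma~\ref{lem:stall}}\label{app:stall}

Index the parties of the link by $u\in\{0,\ldots,m\}$, where $0$ is the center. Let $\mu$ be the law of $\xi$, which is a product of laws $\mu_1,\ldots,\mu_m$. Let $\mathcal B$ be the set of balanced members. By~\eqref{eq:bal},
\begin{equation}\label{eq:flip}
|\mathcal B|\geq m/2,\qquad\text{and}\qquad\mu(z\oplus e_j)\leq3\mu(z)\quad\text{for all $z\in\{0,1\}^m$, $j\in\mathcal B$}.
\end{equation}

For each member $u$ and bit $b$, draw a table $X_u^b$ from the law of $X_u$ given $\xi_u=b$. If $\mu_u(b)=0$, take any fixed table. All these draws are independent.

For $z\in\{0,1\}^m$, define an experiment $P_z$ as follows. Member $u$ runs two copies of its program, with tables $X_u^0$ and $X_u^1$, and feeds both the same received bits. Only the output of copy $z_u$ is broadcast. Let $Z_u=(Z_u^0,Z_u^1)$ be the two $t$-bit outputs, and let $Z_0$ be the center's output. Let $Y_u$ be the bits that party $u$ receives. Write $Z=(Z_u)_u$ and $Y=(Y_u)_u$. Drawing $\xi\sim\mu$, running $P_\xi$, and setting $X_u=X_u^{\xi_u}$ reproduces the real execution.

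Let $\varphi_u(Z_u,Y_u)$ be the probability, over its tables, that party $u$ outputs $Z_u$ when fed $Y_u$. Let $\nu_{u,z}(Y_u\mid Z)$ be the probability that the noise turns the other parties' broadcasts, as selected by $z$, into $Y_u$. Then
\begin{equation}\label{eq:factor}
P_z(Z,Y)=\prod_{u=0}^m\nu_{u,z}(Y_u\mid Z)\,\varphi_u(Z_u,Y_u),\qquad
P_z(Z)=\prod_{u=0}^mF_u(z,Z),
\end{equation}
where $F_u(z,Z)\triangleq\sum_{Y_u}\nu_{u,z}(Y_u\mid Z)\varphi_u(Z_u,Y_u)$.

The law $\nu_{u,z}$ is a product over the senders. Flipping $z_j$ multiplies it by a factor in $[\rho^{-t},\rho^t]$ that depends only on the bits received from $j$. For $j=u$ this factor is one. Consequently, all the laws $P_z$ have the same support, and on this support
\begin{equation}\label{eq:ratio}
r_{u,j}\triangleq\frac{F_u(z\oplus e_j,Z)}{F_u(z,Z)}\in[\rho^{-t},\rho^t],\qquad
P_z(Y_u\mid Z)\leq\rho^{2t}P_{z\oplus e_j}(Y_u\mid Z).
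\end{equation}

Let $P_z^Z$ be the law of $Z$ under $P_z$. Our first claim is a version of the likelihood ratio estimate of~\cite{GKS}. We prove it with the entropy argument of~\cite{IMR}.

\begin{claim}\label{cl:kl}
For every $z$, we have $\frac1{|\mathcal B|}\sum_{j\in\mathcal B}\KL(P_z^Z\|P_{z\oplus e_j}^Z)\leq\kappa$.
\end{claim}
\begin{IEEEproof}
Fix $u$ and $Z$. Write $\nu=\nu_{u,z}(\cdot\mid Z)$ and $\nu'=\nu\varphi_u/F_u(z,Z)$. Since $\varphi_u\leq1$, we have $\KL(\nu'\|\nu)\leq\ln(1/F_u(z,Z))$.

For $j\neq u$, let $\nu_j$ and $\nu'_j$ be the marginals on the bits received from $j$. The factor $\nu_{u,z\oplus e_j}/\nu_{u,z}$ is a function of these bits with values in $[0,\rho^t]$. Its mean is $1$ under $\nu_j$ and $r_{u,j}$ under $\nu'_j$. Pinsker's inequality gives $(r_{u,j}-1)^2\leq\frac12\rho^{2t}\KL(\nu'_j\|\nu_j)$. As $\nu$ is a product, these marginal divergences sum to at most $\KL(\nu'\|\nu)$. Also $r_{u,u}=1$ for each member $u$. Therefore,
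\begin{equation}\label{eq:level}
\sum_{j=1}^m(r_{u,j}-1)^2\leq\frac{\rho^{2t}}2\ln\frac1{F_u(z,Z)}.
\end{equation}

Next,
\[
\ex_{P_z}r_{u,j}=\sum_ZF_u(z\oplus e_j,Z)\prod_{u'\neq u}F_{u'}(z,Z)=1.
\]
Indeed, the summand is the law of $Z$ in the experiment where party $u$ alone hears the other copy of member $j$. For $r\geq\rho^{-t}$ we have
\[
-\ln r\leq\frac1r-1=(1-r)+\frac{(1-r)^2}r\leq(1-r)+\rho^t(1-r)^2.
\]
Combining these facts with~\eqref{eq:factor} and~\eqref{eq:level},
\[
\sum_{j=1}^m\KL(P_z^Z\|P_{z\oplus e_j}^Z)
=\sum_{u,j}\ex_{P_z}[-\ln r_{u,j}]
\leq\frac{\rho^{3t}}2\,\ex_{P_z}\ln\frac1{P_z(Z)}
\leq\frac{\rho^{3t}}2(2m+1)t\ln2,
\]
because $Z$ consists of $(2m+1)t$ bits. The hypothesis on $\kappa$ forces $m\geq2$, so the right side is at most $mt\rho^{3t}$. Dividing by $|\mathcal B|\geq m/2$ proves the claim.
\end{IEEEproof}

We now define two laws of $(J,\xi,Z,Y)$. In both, $J$ is uniform in $\mathcal B$, the vector $\xi\sim\mu$ is independent of $J$, and $Y$ is drawn last, from $P_\xi(\cdot\mid Z)$. Under $P$, we draw $Z$ from $P_\xi^Z$, so $P$ describes the real execution. Under $Q$, we draw $Z$ from $P_{\xi\oplus e_J}^Z$, as if everybody had been misled about member $J$. By Claim~\ref{cl:kl},
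\begin{equation}\label{eq:pq}
\KL(P\|Q)\leq\kappa,\qquad\KL(Q\|P)\leq3\kappa.
\end{equation}
For the second bound, substitute $z=\xi\oplus e_J$ and use~\eqref{eq:flip}.

For a member $u$ and $y\in\{0,1\}^m$, let $\Delta_u(y)$ be the deficiency of $X_u^{y_u}[v\circ(a,y)]$, given that copy $y_u$ outputs $Z_u^{y_u}$ when fed $Y_u$. This is a function of $(y,Z_u,Y_u)$. In the real execution, $D(X_u[v']\mid V)=\Delta_u(\xi)$. The second claim says that under $Q$ very little is revealed about the correct continuation.

\begin{claim}\label{cl:leak}
For each member $u$, we have $\ex_Q\Delta_u(\xi)\leq\frac{8\rho^{2t}}m\bigl(D(X_u[v])+t\bigr)$.
\end{claim}
\begin{IEEEproof}
Write $d=D(X_u[v])$. Let $d^b$ be the deficiency of the tuple of disjoint subtables $X_u^b[v\circ(a,y)]$ with $y_u=b$. By Lemma~\ref{lem:ent}(a), $\sum_b\mu_u(b)d^b\leq d$.

Under any $P_z$, the law of $X_u^b$ given $(Z,Y)$ is its original law conditioned on copy $b$ outputting $Z_u^b$ when fed $Y_u$. Moreover, $(Z,Y)$ is a function of the $t$ bits $Z_u^b$, the other tables, and the noise. Parts (a) and (b) of Lemma~\ref{lem:ent} give
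\begin{equation}\label{eq:budget}
\ex_{P_z}\sum_{y:\,y_u=b}\Delta_u(y)\leq d^b+t\qquad\text{for all $z$ and $b$}.
\end{equation}

By the second part of~\eqref{eq:ratio},
\[
\ex_Q\Delta_u(\xi)\leq\frac{\rho^{2t}}{|\mathcal B|}\sum_{j\in\mathcal B}\sum_y\mu(y)\,\ex_{P_{y\oplus e_j}}\Delta_u(y).
\]
By~\eqref{eq:budget}, the term $j=u$, if present, contributes at most $\sum_y\mu(y)(d^{y_u}+t)\leq d+t$ to the double sum. In the other terms, substitute $z=y\oplus e_j$. By~\eqref{eq:flip}, they contribute at most
\[
3\sum_z\mu(z)\,\ex_{P_z}\sum_{j\neq u}\Delta_u(z\oplus e_j)\leq3(d+t).
\]
The last step uses~\eqref{eq:budget} again, since the vectors $z\oplus e_j$ with $j\neq u$ are distinct and all have $u$th coordinate $z_u$. The claim follows from $|\mathcal B|\geq m/2$.
\end{IEEEproof}

Let $A$ be the event that $\sum_{u=1}^m\Delta_u(\xi)>m/12$. Claim~\ref{cl:leak} and Markov's inequality give
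\[
Q(A)\leq\frac{12}m\cdot8\rho^{2t}\Bigl(\frac1{12}+t\Bigr)\leq\frac{52\kappa}m\leq\frac1{\sqrt m}\leq\frac12.
\]
We apply Lemma~\ref{lem:ent}(d) in both directions, using~\eqref{eq:pq} and $\kappa\geq2$:
\[
P(A)\leq\frac{\kappa+\ln2}{\ln\sqrt m}\leq\frac{3\kappa}{\ln m},
\qquad
\ln\frac1{P(A^c)}\leq\frac{3\kappa+\ln2}{Q(A^c)}\leq7\kappa.
\]
These are the two bounds of Lemma~\ref{lem:stall}.

\end{document}
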